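# Necessary and Sufficient Conditions for the Global Convergence of a Class of Three-Term Conjugate Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unrestarted three-term conjugate gradient (CG) algorithms that enforce sufficient descent by a correction along a combination of the last two gradients. The coefficients are locally Lipschitz functions of the ratio of the gradient norms and the cosine of their angle, consistent with linear CG. For every such formula, we decide whether $\liminf\|g_k\|=0$ holds in all dimensions for all functions with a bounded level set and a Lipschitz gradient. With the standard Armijo or Wolfe search, it holds if and only if two explicit multipliers obey the Fletcher–Reeves bound. With the strong Wolfe search, it holds if and only if the CG parameter either obeys that bound, or is nonnegative and is less than one when consecutive gradients coincide. In particular, the three-term WYL algorithm of Wu, Li, and Yuan converges with the strong Wolfe search but, contrary to their theorem, can fail with the other two searches.

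## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

where $f$ is continuously differentiable and need not be convex. With $g_k=\nabla f(x_k)$, the classical two-term CG iteration is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{2}$$

Two arguments underlie much of its global convergence theory. The first, due to Zoutendijk [1] and Al-Baali [2], treats the Fletcher–Reeves (FR) parameter $\beta_k^{FR}=\|g_k\|^2/\|g_{k-1}\|^2$. Gilbert and Nocedal [3] extended it to $|\beta_k|\le\beta_k^{FR}$. The second, also in [3], assumes sufficient descent and requires that $\beta_k$ be nonnegative and become small after a short step. It was prompted by Powell's counterexample [4] for the Polak–Ribière–Polyak (PRP) parameter.

Particular examples show that the FR bound cannot be enlarged by a constant factor [3] and that nonnegativity cannot simply be relaxed [5]. Further counterexamples, for arbitrary strong Wolfe constants, appear in [6]. These results do not decide whether a given formula outside the two sufficient conditions converges.

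Three-term and projected algorithms [7–10] modify (2) so that $g_k^Td_k=-\|g_k\|^2$ for every step length. For PRP-like parameters, their nonconvex theory generally uses the strong Wolfe search or a modified Armijo search. Wu, Li, and Yuan [11] built a three-term algorithm from the nonnegative Wei–Yao–Liu (WYL) parameter [12]. Their Theorem 2 asserts its global convergence with the *standard* Armijo and Wolfe searches. This raises the question of which three-term formulas really have that property.

We answer the question for the class defined in Section 2, which contains the algorithms of [7–9, 11]. A formula in this class has two multipliers, $B=\beta_k/\beta_k^{FR}$ and a second one, $\Gamma$. For functions with a bounded level set and a Lipschitz gradient, the results are as follows.

(i) With the Armijo or Wolfe search, the algorithm is globally convergent if and only if $|B|\le1$ and $|\Gamma|\le1$ everywhere.

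(ii) With the strong Wolfe search, it is globally convergent if and only if either $|B|\le1$ everywhere, or $B\ge0$ everywhere and $B<1$ when $g_k=g_{k-1}$. Within this class, the two classical arguments therefore cover every convergent formula. The necessity statement also holds for (2) with the same parameter.

(iii) Theorem 2 of [11] is false, already for a $C^\infty$ function of two variables. We determine exactly how much the WYL correction must be damped to repair it.

Sufficiency in (ii) adapts the arguments of [2, 3]; see also [10]. The main contributions are criterion (i) and the necessity in (ii). As in [4, 13, 14], the counterexamples prescribe a trajectory and then interpolate a function. Here this has to be done for an arbitrary formula, knowing only that it violates an inequality somewhere.

Section 2 introduces the algorithm and its multipliers. Section 3 states the main theorem and proves sufficiency, and Section 4 proves necessity. Section 5 treats particular algorithms.

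## 2. Motivation and Algorithm

The correction in [11] is along $g_k-(\|g_k\|/\|g_{k-1}\|)g_{k-1}$. We allow the two terms to have general weights. Put

$$t_k=\frac{\|g_k\|}{\|g_{k-1}\|},\qquad c_k=\frac{g_k^Tg_{k-1}}{\|g_k\|\|g_{k-1}\|}.$$

A *formula* is a pair of locally Lipschitz functions $\lambda,\tau:(0,\infty)\times[-1,1]\to\mathbb R$ with $\lambda(t,0)=1$ for all $t$. It defines

$$z_k=\lambda(t_k,c_k)g_k-\tau(t_k,c_k)\,t_kg_{k-1}$$

and the direction

$$d_k=-g_k+\beta_kd_{k-1}-\theta_kz_k,\qquad \beta_k=\frac{g_k^Tz_k}{\|g_{k-1}\|^2},\qquad \theta_k=\frac{g_k^Td_{k-1}}{\|g_{k-1}\|^2}.\tag{3}$$

The choice $\lambda=\tau=1$ gives the direction of [11]. For every formula,

$$g_k^Td_k=-\|g_k\|^2,\qquad \|d_k\|\ge\|g_k\|.\tag{4}$$

Define the *multipliers*

$$B(t,c)=\lambda-\tau c,\qquad \Gamma(t,c)=\lambda c-\tau.\tag{5}$$

Then $\beta_k=B(t_k,c_k)\beta_k^{FR}$ and $B(t,0)=1$. Hence (3) is linear CG on a strictly convex quadratic with exact searches.

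Fix $\varsigma_1\in(0,1/2)$, $\varsigma_2\in[0,1)$, and $\rho\in(0,1)$. All three line searches require

$$f(x_k+\alpha_kd_k)\le f(x_k)+\varsigma_1\alpha_kg_k^Td_k.\tag{6}$$

(A) The Armijo search takes the largest of $1,\rho,\rho^2,\dots$ satisfying (6).

(W) The Wolfe search takes any $\alpha_k>0$ satisfying (6) and $g_{k+1}^Td_k\ge\varsigma_2g_k^Td_k$.

(S) The strong Wolfe search takes any $\alpha_k>0$ satisfying (6) and $|g_{k+1}^Td_k|\le\varsigma_2|g_k^Td_k|$.

One normally chooses $\varsigma_2>\varsigma_1$ so that Wolfe steps exist. Our statements concern infinite runs and do not need this restriction.

**Algorithm 1.**

*Step 0.* Choose a formula, a line search, and $x_0$. Set $k=0$.

*Step 1.* If $g_k=0$, stop.

*Step 2.* Set $d_0=-g_0$ if $k=0$, and use (3) otherwise.

*Step 3.* Find $\alpha_k$, set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$, and return to Step 1.

The analysis follows the vector

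$$q_k=\frac{d_k+g_k}{\|g_k\|^2},$$

which is orthogonal to $g_k$ by (4). The next lemma shows that $\Gamma$ multiplies its component in the plane of two consecutive gradients, while $B$ multiplies the rest.

**Lemma 2.** *Let $n\ge2$, $r=\|g_{k-1}\|$, $u=g_{k-1}/r$, $c=c_k$, and $s=\sqrt{1-c^2}$. Choose a unit vector $v\perp u$ such that $u':=g_k/\|g_k\|=cu+sv$, and put $v'=cv-su$. Write $q_{k-1}=\xi v+q^\perp$ with $q^\perp\perp u,v$. Then*

$$q_k=Bq^\perp+\Big(\Gamma\xi+\frac{\lambda s}{r}\Big)v',\tag{7}$$

*where the coefficients are evaluated at $(t_k,c_k)$.*

*Proof.* Let $D=d_{k-1}/r^2=q_{k-1}-u/r$. We have $u=cu'-sv'$ and $v=su'+cv'$, so $\lambda u'-\tau u=Bu'+\tau sv'$. Thus (3) reads

$$q_k=B\big(D-(u'^TD)u'\big)-\tau(u'^TD)\,sv'.\tag{8}$$

The right side is linear in $D$. It sends $q^\perp$ to $Bq^\perp$, $v$ to $(Bc-\tau s^2)v'=\Gamma v'$, and $u$ to $-(B+\tau c)sv'=-\lambda sv'$. □

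For the WYL formula, $B=-\Gamma=1-c$. The linear part of (7) is then a reflection multiplied by $1-c$, so it expands whenever consecutive gradients form an obtuse angle. We shall show that any such expansion can be repeated forever along a bounded trajectory.

## 3. Convergence of Algorithm 1

**Assumption i.** The function $f$ is continuously differentiable, the set $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded, and $\nabla f$ is Lipschitz, with constant $L$, on a neighborhood of the convex hull of $\Omega$.

We call a formula *globally convergent* with a given line search if every infinite run of Algorithm 1 has $\liminf\|g_k\|=0$, for every $n$ and all $f,x_0$ satisfying Assumption i.

**Theorem 3.** *Fix a formula $(\lambda,\tau)$ and any parameters $\varsigma_1,\varsigma_2,\rho$ as in Section 2.*

*(I) With (A), and likewise with (W), the formula is globally convergent if and only if*

$$|B(t,c)|\le1\ \text{ and }\ |\Gamma(t,c)|\le1\qquad\text{for all }(t,c).\tag{9}$$

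*(II) With (S), the formula is globally convergent if and only if at least one of the following holds:*

$$|B(t,c)|\le1\quad\text{for all }(t,c);\tag{10}$$

$$B(t,c)\ge0\quad\text{for all }(t,c),\quad\text{and}\quad B(1,1)<1.\tag{11}$$

*If (9) fails, there is a counterexample in $\mathbb R^5$ with a globally Lipschitz gradient whose steps satisfy both (A) and (W). If (10) and (11) both fail, there is a $C^\infty$ counterexample in at most four variables with $g_{k+1}^Td_k=0$ for every $k$.*

We begin with a standard consequence of the line searches.

**Lemma 4.** *Let Assumption i hold, and let a run with (A), (W), or (S) satisfy $\|g_k\|\ge\varepsilon>0$ for all $k$. Then*

$$\sum_k\alpha_k<\infty,\qquad\sum_k\|d_k\|^{-2}<\infty.\tag{12}$$

*Proof.* The first sum is finite by (4), (6), and the compactness of $\Omega$. It remains to bound $\alpha_k\|d_k\|^2$ away from zero. With (W) or (S),

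$$(1-\varsigma_2)\varepsilon^2\le(g_{k+1}-g_k)^Td_k\le L\alpha_k\|d_k\|^2.$$

For (A), choose $\delta>0$ such that the Lipschitz bound holds within distance $\delta$ of $\Omega$. If $\alpha_k=1$ or $\alpha_k\|d_k\|>\rho\delta$, the claim follows from $\|d_k\|\ge\varepsilon$. Otherwise the quadratic upper bound for $f$ applies at the rejected step $\alpha_k/\rho$. It gives $\alpha_k\|d_k\|^2\ge2\rho(1-\varsigma_1)\varepsilon^2/L$. □

*Proof of sufficiency in Theorem 3.* Suppose that an infinite run has $\|g_k\|\ge\varepsilon>0$. If $n=1$, then $d_k=-g_k$, contradicting (12), so let $n\ge2$. The gradients are bounded. Hence $(t_k,c_k)$ stays in a compact set, on which $\lambda$ and $\tau$ are bounded. Below, $C$ denotes constants independent of $k$.

*Assume (9).* In Lemma 2,

$$s\le\frac{\|g_k-g_{k-1}\|}{\varepsilon}\le\frac{L\alpha_{k-1}\|d_{k-1}\|}{\varepsilon}\le C\alpha_{k-1}(1+\|q_{k-1}\|).$$

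Since $q^\perp\perp v'$, (7) gives $\|q_k\|\le\|q_{k-1}\|+Cs$. Therefore

$$1+\|q_k\|\le(1+C\alpha_{k-1})(1+\|q_{k-1}\|).$$

By the first part of (12), $q_k$ and $d_k$ are bounded. This contradicts the second part.

*Assume (S) and (10).* Now $|\theta_k|\le\varsigma_2$, so $u'^TD=\theta_k/\|g_k\|$ is bounded. Since $sv'=cu'-u$, the number $sv'^TD=cu'^TD+1/r$ is also bounded. Squaring (8) yields

$$\|q_k\|^2\le\|D\|^2+C\le\|q_{k-1}\|^2+\varepsilon^{-2}+C.$$

Thus $\|d_k\|^2=O(k)$, again contradicting (12).

*Assume (S) and (11).* We follow the idea of [3]. By (12), $\|d_k\|\to\infty$. Also $d_k=\beta_kd_{k-1}+O(1)$ with $\beta_k\ge0$, so

$$\frac{d_k}{\|d_k\|}-\frac{d_{k-1}}{\|d_{k-1}\|}\to0.$$

For any fixed $m$, it follows that $m$ sufficiently late consecutive steps have total length at most $2\operatorname{diam}\Omega$.

The numbers $\beta_k$ are bounded. Because $B(1,1)<1$, they are at most a fixed number less than one whenever $\|x_k-x_{k-1}\|$ is small enough. Hence there are $a,b>0$ such that, for large $k$,

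$$\log\frac{\|d_k\|}{\|d_{k-1}\|}\le-a+b\|x_k-x_{k-1}\|.$$

Choose $m$ with $am\ge2b\operatorname{diam}\Omega$. Then $\|d_{k+m}\|\le\|d_k\|$ for all large $k$, a contradiction. □

## 4. Necessity of the Conditions

### 4.1. Orbits and Their Realization

A *state* is a triple $(x,g,q)$ with $g\ne0$ and $q\perp g$. Its direction is $d=-g+\|g\|^2q$. An *orbit* is a sequence of states and step lengths $\alpha_k>0$ obeying $x_{k+1}=x_k+\alpha_kd_k$ and (3). No function is involved yet, so each new gradient may be chosen freely. Rigid motions map orbits to orbits.

When $q\ne0$, we write a state as $(X,rU,QE)$, where $r,Q>0$ and the *frame* $(U,E)$ is an orthonormal pair.

The first lemma starts an orbit with a steepest descent step and completes the objective function.

**Lemma 5.** *Let an orbit be indexed by $k\ge1$, with $q_1\ne0$, and suppose that the closure $K$ of $\{x_k\}$ is compact. Let $F$ have a Lipschitz gradient near $K$ and satisfy*

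$$\nabla F(x_k)=g_k,\qquad F(x_k)-F(x_{k+1})\ge\varsigma_1\alpha_k\|g_k\|^2.\tag{13}$$

*Let $\alpha_0>0$ be such that $x_0=x_1-\alpha_0q_1/\|q_1\|^2\notin K$, and let $Z$ be a closed set disjoint from $K\cup\{x_0\}$. Then there is a coercive $f$ with a globally Lipschitz gradient such that:*

*(a) $f=F$ near $K$, and $f>f(x_0)$ on $Z$;*

*(b) the step $\alpha_0$ from $x_0$ along $d_0=-\nabla f(x_0)$ satisfies (6), has $g_1^Td_0=0$, and produces the first state of the orbit.*

*If $F$ is $C^\infty$, so is $f$.*

*Proof.* Put $g_0=-q_1/\|q_1\|^2$. Then $c_1=\theta_1=0$ and $\beta_1=\|g_1\|^2\|q_1\|^2$, so (3) gives the required $d_1$.

Shrink the domain of $F$ away from $x_0$. Near $x_0$, define $F$ to be affine, with gradient $g_0$ and a value large enough for (6). Take a smooth cutoff $\phi$ equal to one near $K\cup\{x_0\}$, with compact support in the domain of $F$ and disjoint from $Z$. Then $f=\phi F+(1-\phi)(\|x\|^2+C)$ works for any $C>F(x_0)$. □

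The second lemma joins finite orbits whose ends nearly match. For a rigid motion $M:x\mapsto Rx+b$, write $|M|=\|R-I\|+\|b\|$.

**Lemma 6.** *Let $\sigma_j=(X_j,r_jU_j,Q_jE_j)$ be states with $X_j$ bounded, and let $0<\eta<1$. Suppose that for each $j$ a finite orbit, called piece $j$, leads from $\sigma_j$ to a state $(\tilde X,r_{j+1}\tilde U,Q_{j+1}\tilde E)$ with*

$$(\tilde X,\tilde U,\tilde E)=(X_{j+1},U_{j+1},E_{j+1})+O(\eta^j).$$

*Let $P_j$ be rigid motions fixing $\sigma_j$, with $\sum|P_j|<\infty$. Then there are rigid motions $S_j$ with $|S_j|=O(\eta^j)$ such that, for*

$$M_j=(P_jS_jP_{j+1}S_{j+1}\cdots)^{-1},\tag{14}$$

*the images of the pieces under $M_jP_j$ form one orbit through the states $M_j\sigma_j$. If every $P_j$ is the identity, then $|M_j|=O(\eta^j)$.*

*Proof.* Nearby orthonormal pairs are related by an orthogonal map correspondingly near $I$. We can therefore choose $S_j$, with $|S_j|=O(\eta^j)$, to send $\sigma_{j+1}$ to the end of piece $j$. The product converges by summability, and $M_{j+1}=M_jP_jS_j$. Hence the image of piece $j$ starts at $M_j\sigma_j$ and ends at $M_{j+1}\sigma_{j+1}$. □

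### 4.2. The Armijo and Wolfe Searches

Suppose that (9) fails. We construct a closed polygon in $\mathbb R^4$ along which $\|q_k\|$ grows geometrically. A fifth coordinate then separates successive circuits enough to let us prescribe decreasing function values.

*Step 1: two moves.* At a state $(X,rU,QE)$, choose a unit vector $W\perp U,E$ and numbers $t,c,\psi$. Put $s=\sqrt{1-c^2}$ and

$$V=\cos\psi\,E+\sin\psi\,W,\qquad U'=cU+sV,\qquad V'=cV-sU.$$

Take $g'=trU'$ as the next gradient. By (7),

$$q'=QGE'+\frac{\lambda s}{r}V',\qquad G=\sqrt{B^2\sin^2\psi+\Gamma^2\cos^2\psi},\tag{15}$$

where $GE'=B(E-\cos\psi\,V)+\Gamma\cos\psi\,V'$. If $G>0$, then $(U',E')$ is a frame that does not depend on $Q$. Moreover,

$$g'^Td=tr^3\big(Qs\cos\psi-c/r\big).\tag{16}$$

A *free move* has $c=0$ and $\psi=\pi/2$. For every $t$, it has $G=1$, $(U',E')=(W,E)$, and $g'^Td=0$.

On the connected set $t>0$, $|c|<1$, $0<\psi<\pi/2$, the continuous function $G$ has infimum at most one. Its supremum exceeds one because (9) fails. We can therefore fix a point $(t_*,c_*,\psi_*)$ of this set at which

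$$G=\rho^{-1/N_0}$$

for some positive integer $N_0$. We call this the *expanding move*, and from now on $G$ denotes this value.

For the expanding move, (16) is positive when $Q$ is large. Also $U'^TE>0$ while $U'^TE'=0$. Thus the angle $\omega$ between $E$ and $E'$ lies in $(0,\pi)$.

*Step 2: a cycle of frames.* Two unit vectors of $\mathbb R^4$ at an angle of at most $2\min(\omega,\pi-\omega)$ have a common neighbor at angle $\omega$. Consequently, for a sufficiently large multiple $N$ of $2N_0$, there are unit vectors $T_0,\dots,T_N=-T_0$ with consecutive angles $\omega$. Extend them by $T_{j+N}=-T_j$, and set

$$E_{3j}=E_{3j+1}=E_{3j+2}=T_j,\qquad r_{3j}=t_*,\qquad r_{3j+1}=r_{3j+2}=1.$$

By orthogonal invariance, we can choose $U_{3j+2}$ and $W$ so that the expanding move sends $(U_{3j+2},T_j)$ to a frame $(U_{3j+3},T_{j+1})$. Next choose a unit vector

$$U_{3j+1}\perp T_j,\ U_{3j},\ U_{3j+2}.$$

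The transitions $3j\to3j+1\to3j+2$ are then free moves. All these choices can be made to change sign after $3N$ steps, so the frames have period $6N$.

Take $Q_0$ large, and let $Q_{k+1}$ be the norm of $q'$ in (15) for move $k$ with $Q=Q_k$. The additive terms in (15) are bounded. Dividing by $G^{\lfloor k/3\rfloor}$ and summing a geometric series gives

$$Q_k=\hat Q_k+O(1),\qquad \hat Q_k=\kappa G^{\lfloor k/3\rfloor},\qquad Q_k\ge Q_0/2,\tag{17}$$

for some $\kappa>0$. In particular, (16) is nonnegative at every move. Put $\mu=G^{-1/6}\in(0,1)$, so that $1/Q_k=O(\mu^{2k})$.

*Step 3: a polygon.* We shall choose $\alpha_0,\dots,\alpha_{3N-1}\in\{1,\rho,\rho^2,\dots\}$ and continue by $\alpha_{k+3N}=\rho^{N/N_0}\alpha_k$. The lengths $\ell_k=\alpha_kr_k^2\hat Q_k$ then have period $3N$. Hence the points

$$X_0=0,\qquad X_{k+1}=X_k+\ell_kE_k$$

have period $6N$. We call them *nodes*. Side $j$ of this polygon carries the four nodes $X_{3j},\dots,X_{3j+3}$.

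First choose the three steps on each side so that

$$\ell_{3j+1}+\ell_{3j+2}<(\rho^{-1}-1)\ell_{3j},\qquad \ell_{3j+2}<(\rho^{-1}-1)\ell_{3j+1}.\tag{18}$$

We may still multiply all three steps of a side by a common nonnegative power of $\rho$. Thus the side lengths $L_0,\dots,L_{N-1}$ range over a product of infinite sets. We claim that they can be chosen so that the line of each side contains only its own four nodes.

Fix a side $j$ and any other node. The node can be reached from one end of side $j$ along at most $N$ consecutive other sides. This path uses each variable $L_i$ at most once, and it includes a positive fraction of side $j-1$ or side $j+1$. Neither of these sides is parallel to $T_j$. The displacement of the node perpendicular to side $j$ is therefore a nonzero linear function of $(L_0,\dots,L_{N-1})$. Finitely many proper subspaces cannot cover a product of infinite sets, which proves the claim.

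With this choice, the $6N$ nodes are distinct. By (18), none of them lies on any of the rays

$$\{X_k+a(X_{k+1}-X_k):a\ge\rho^{-1}\}.\tag{19}$$

*Step 4: separating the circuits.* Let piece $k$ consist of the step $\alpha_k$ from $(X_k,r_kU_k,Q_kE_k)$, with the next gradient given by move $k$. Since $\alpha_k=O(\mu^{2k})$, relations (15) and (17) show that Lemma 6 applies with $\eta=\mu^2$.

Embed $\mathbb R^4$ in $\mathbb R^5$, with last coordinate vector $e_5$. Choose vectors $b_k\in\mathbb R^4$ of period $6N$ with $b_k\perp U_k,E_k$, and put

$$A_k=e_5b_k^T-b_ke_5^T,\qquad P_kx=X_k+\exp(\mu^kA_k)(x-X_k).$$

The motion $P_k$ fixes the initial state of piece $k$. Expanding (14) gives, uniformly for bounded $x$,

$$M_kx=x-\sum_{l\ge k}\mu^lA_l(x-X_l)+O(\mu^{2k}).$$

The orbit supplied by Lemma 6 therefore satisfies

$$x_k=X_k+\mu^ky_ke_5+O(\mu^{2k}),\qquad g_k=r_kU_k+O(\mu^k),\tag{20}$$

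where

$$y_k=\frac1{1-\mu^{6N}}\sum_{i=0}^{6N-1}\mu^i\,b_{k+i}^T(X_{k+i}-X_k).$$

The sequence $y_k$ is periodic, and each $y_k$ is a linear form in the vectors $b_l$.

None of these forms vanishes identically. Indeed, choose a side $j$ whose line misses $X_k$. The vectors $X_{3j}-X_k$ and $X_{3j+1}-X_k$ have the same nonzero component perpendicular to $T_j$. This component cannot be parallel to both of the orthogonal vectors $U_{3j}$ and $U_{3j+1}$. Hence $y_k$ depends nontrivially on $b_{3j}$ or $b_{3j+1}$. We may thus fix the $b_l$ so that every $y_k$ is nonzero.

*Step 5: interpolation.* We use Whitney's extension theorem in the following form [15, Chapter VI, Theorem 4]. Suppose that bounded data $(x_k,f_k,g_k)$ satisfy, for all $k,l$,

$$\|g_k-g_l\|\le C\|x_k-x_l\|,\qquad |f_k-f_l-g_l^T(x_k-x_l)|\le C\|x_k-x_l\|^2.\tag{21}$$

Then some $F$ with a globally Lipschitz gradient has $F(x_k)=f_k$ and $\nabla F(x_k)=g_k$.

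Set $f_k=\sum_{i\ge k}\alpha_ir_i^2=O(\mu^{2k})$, and keep only the indices $k\ge k_0$, with $k_0$ large. Points belonging to different nodes are uniformly separated, so (21) holds for them.

If $k<l$ belong to the same node, (20) and $y_k\ne0$ show that $\|x_k-x_l\|$ lies between two positive multiples of $\mu^k$. Also $\|g_k-g_l\|=O(\mu^k)$. Since $U_k\perp e_5$, both $g_k^T(x_k-x_l)$ and $g_l^T(x_k-x_l)$ are $O(\mu^{2k})$. This proves (21). The resulting $F$ satisfies (13), because $f_k-f_{k+1}=\alpha_k\|g_k\|^2$.

The trial points that (A) examines before $\alpha_k$ lie on the ray $\{x_k+a(x_{k+1}-x_k):a\ge\rho^{-1}\}$. By (19) and (20), there is $\delta>0$ such that, for large $k$, these rays lie in the set $Z$ of points at distance at least $\delta$ from every node.

Apply Lemma 5 to the tail starting at $k_0$, with initial step length one. The new starting point is at distance $1/Q_{k_0}=O(\mu^{2k_0})$ from $x_{k_0}$. All other points of $K$ are at least a fixed multiple of $\mu^{k_0}$ away from $x_{k_0}$. For large $k_0$, the hypotheses of the lemma therefore hold.

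For the resulting $f$, every earlier trial step is rejected and every prescribed step is accepted. Thus the orbit is the run generated by (A). It also satisfies (W), since $g_{k+1}^Td_k\ge0$. After the starting point, its gradient norms take only the values $1$ and $t_*$. This proves necessity in (I). □

### 4.3. The Strong Wolfe Search

Suppose that (10) and (11) both fail. By continuity, there is a point $(t_*,c_*)$ with $|c_*|<1$ and $|B(t_*,c_*)|>1$. In addition, either $B$ is negative somewhere or $B(1,1)\ge1$.

We need moves with $g'^Td=0$. Fix $(t,c)$ with $|c|<1$ and $B(t,c)\ne0$. At a state $(X,rU,QE)$ with $Q$ large, choose a unit vector $W\perp U,E$ and a length $\ell>0$, and take

$$\alpha=\frac{\ell}{r^2Q},\qquad g'=tr\left(cU+\frac{c}{rQ}E+\sqrt{s^2-\frac{c^2}{r^2Q^2}}\;W\right),$$

where again $s=\sqrt{1-c^2}$. Then $g'^Td=0$, and (8) gives $q'=B(QE-U/r)$. We call this the *stationary move* $(t,c)$. Its new state satisfies

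$$Q'\ge|B|Q,\qquad (X',U',E')=\big(X+\ell E,\ cU+sW,\ \operatorname{sign}(B)E\big)+O(1/Q).\tag{22}$$

We also use interpolation by disjoint bumps, as in [16]. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(-1,1)$, and equal to one on $[-1/2,1/2]$. Suppose that $F$ is affine near the limit of a sequence $x_j$, and that the balls of radius $\delta/j^2$ about the $x_j$ are disjoint. Suppose also that prescribed data $f_j,g_j$ differ from $F(x_j),\nabla F(x_j)$ by amounts that decay faster than every power of $1/j$. Then the series

$$\sum_j\chi\big(j^2\|x-x_j\|/\delta\big)\big[f_j+g_j^T(x-x_j)-F(x)\big],\tag{23}$$

taken over large $j$, converges uniformly with all its derivatives. Adding it to $F$ gives a $C^\infty$ function with the prescribed data.

**Case 1: $B$ takes a negative value.** Choose $(t^\circ,c^\circ)$ with $|c^\circ|<1$ and $B(t^\circ,c^\circ)<0$. Form a list of stationary moves that begins with $(t^\circ,c^\circ),(1/t^\circ,0)$ and continues with a large even number of copies of $(t_*,c_*),(1/t_*,0)$. Let $m$ be its length. The product of its ratios $t$ is one, and the product of its values $B$ is less than $-1$.

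Repeat the list periodically in $\mathbb R^3$, defining reference frames by the leading terms of (22). All the vectors $E_k$ equal $\pm E$ for one fixed $E$, and $E_{k+m}=-E_k$. Each move rotates $U_k$ in the plane $E^\perp$, in a sense determined by the choice of $W$. Use one sense for a whole list and the opposite sense for the next. Then $U_k$ has period $2m$.

Choose positive lengths $\ell_0,\dots,\ell_{m-1}$ that are linearly independent over $\mathbb Q$, and repeat them periodically. The points defined by $X_0=0$ and $X_{k+1}=X_k+\ell_kE_k$ form a cycle of $2m$ distinct points.

Starting from a large index and a large $Q$, use $X_k+E/k$ as the reference positions. Consecutive differences are still positive multiples of $E_k$. By (22), $Q_k$ stays large and grows geometrically. Lemma 6, with each $P_k$ the identity, gives an orbit with

$$x_k=X_k+E/k+O(\eta^k),\qquad g_k=r_kU_k+O(\eta^k),\qquad \alpha_k=O(\eta^k)$$

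for some $\eta<1$.

Near $X_k$, start with $F(x)=r_kU_k^T(x-X_k)$. Since $U_k\perp E$, we have $F(x_k)=O(\eta^k)$. Prescribe the values $f_k=\sum_{i\ge k}\alpha_ir_i^2=O(\eta^k)$. Each late $x_k$ is at least a fixed multiple of $k^{-2}$ away from the other iterates. Hence (23), applied at each of the $2m$ limit points, gives a smooth function satisfying (13) on a tail of the orbit. The first point of the tail is isolated, so Lemma 5 applies with a small $\alpha_0$.

**Circular steps.** The remaining cases use a slow circling of the kind Powell [17] observed for the FR method. Take $F(x)=\|x-p\|$ and a state $(p+RU,U,QE)$. The minimizing step along $d=-U+QE$ is $\alpha=R/(1+Q^2)$. It has $g'^Td=0$, $t=1$, and $c=Q/\sqrt{1+Q^2}$. When $B(1,c)>0$, it rotates the frame in its own plane through the angle $\arctan(1/Q)$, and

$$R'=cR,\qquad Q'=B(1,c)\sqrt{1+Q^2}.\tag{24}$$

It satisfies (6), because $R(1-c)\ge R(1-c^2)/2=\alpha/2$.

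**Case 2: $B(1,1)>1$.** Take circular steps forever in $\mathbb R^2$, starting with $Q$ large. By (24), $Q$ grows geometrically, and $R$ decreases to a positive limit. Thus $F$ is smooth near $K$, and $\|g_k\|=1$. The point $x_0$ of Lemma 5 is farther from $p$ than every point of $K$, so that lemma applies.

**Case 3: $B\ge0$ and $B(1,1)=1$.** Here $B(t_*,c_*)>1$. We alternate straight runs, which enlarge $Q$, with circular arcs, which turn the orbit around.

The Lipschitz condition gives $B(1,c)=1+O(Q^{-2})$ in (24). Hence, for large $Q$,

$$|Q'-Q|\le C\arctan(1/Q),\qquad 1-R'/R\le CQ^{-1}\arctan(1/Q).$$

Continue circular steps until their total angle first reaches a prescribed value in $(0,2\pi)$. Along the way, $Q$ changes by $O(1)$ and the radius changes by a relative amount $O(1/Q)$. The prescribed angle is exceeded by $O(1/Q)$.

Write $\mathbb R^4=\mathbb R^2\times\mathbb R^2$. In the first factor, let $\mathcal C_j$ be the circle with center $p_j=(-1)^j(2,0)$ and radius $1+h_j$, where $h_j=e^{-\sqrt j}$. The reference path runs counterclockwise along $\mathcal C_j$ and then follows the common outer tangent to $\mathcal C_{j+1}$. Its arcs have angles tending to $\pi$, and its segments have lengths tending to $4$. On segment $j$, mark the two points at distances $1+1/j$ and $2+1/j$ from its start.

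Let $W_1,W_2$ be an orthonormal basis of the second factor. Traverse each arc by circular steps, and each segment by three stationary moves:

- the move $(1,0)$, to the first marked point, with reference gradient $W_1$;
- the move $(t_*,c_*)$, to the second marked point, with reference gradient $t_*\big(c_*W_1+\sqrt{1-c_*^2}\,W_2\big)$;
- the move $(1/t_*,0)$, to $\mathcal C_{j+1}$, with the outward unit normal as reference gradient.

An arc and the following segment replace $Q$ by at least $B(t_*,c_*)(Q-C)$. Starting with $j$ and $Q$ large, we obtain geometric growth of $Q$. Lemma 6 joins these pieces into one orbit, moving those of stage $j$ by $O(\eta^j)$ for some $\eta<1$. The center of arc $j$ becomes $p_j'=p_j+O(\eta^j)$, and the iterates on that arc satisfy $\|x-p_j\|=1+h_j+O(\eta^j)$.

Near the unit sphere about each of the two centers $p$, start with $F(x)=\|x-p\|-1$. Put $\delta_j=(h_j-h_{j+1})/2$. For large $j$, add the corrections

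$$\chi\left(\frac{\|x-p_j\|-1-h_j}{\delta_j}\right)\big(\|x-p_j'\|-\|x-p_j\|\big).$$

Their supports are disjoint. Their derivatives of order $\nu$ are $O(\eta^j\delta_j^{-\nu})$, which is summable for every $\nu$. The corrected function is therefore smooth, and it equals $\|x-p_j'\|-1$ near the iterates of arc $j$. It satisfies (13) along that arc, with values $h_j+O(\eta^j)$.

The marked points have four limits, all outside the two spheres. Near each limit $X$, start with $F(x)=\bar g^T(x-X)$, where $\bar g$ is the reference gradient. This function vanishes on the first factor of $\mathbb R^4$. At the two iterates corresponding to the marked points of segment $j$, prescribe the orbit's gradients and the values

$$\frac{2h_j+h_{j+1}}3,\qquad \frac{h_j+2h_{j+1}}3.$$

The required corrections are $O(h_j)$, while the spacing is of order $j^{-2}$. Thus (23) applies.

Each of the three steps along segment $j$ now decreases $F$ by $(h_j-h_{j+1})/3+O(\eta^j)$. For large $j$, this exceeds $\varsigma_1\alpha\|g\|^2=O(\eta^j)$. Hence (13) holds on a tail of the orbit. Start this tail at a marked iterate, which is isolated, and apply Lemma 5 with a small $\alpha_0$.

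In all three cases, $f$ is $C^\infty$ and satisfies Assumption i. Every step satisfies (6) and $g_{k+1}^Td_k=0$, and the gradient norms are bounded away from zero. This completes the proof of Theorem 3. □

## 5. Results for Particular Algorithms

### 5.1. Applications of the Criteria

Table 1 follows by substitution into (9)–(11).

**Table 1.** Global convergence of some formulas.

| Formula | $\lambda$ | $\tau$ | $B$ | $\Gamma$ | (A), (W) | (S) |
|---|---|---|---|---|---|---|
| Modified FR [8] | $1$ | $0$ | $1$ | $c$ | yes | yes |
| Three-term PRP [7] | $1$ | $1/t$ | $1-c/t$ | $c-1/t$ | no | no |
| Three-term WYL [11] | $1$ | $1$ | $1-c$ | $c-1$ | no | yes |
| Projected PRP+ [9, 10] | $\max(0,1-c/t)$ | $0$ | $\lambda$ | $c\lambda$ | no | yes |
| Projected max(FR, PRP) | $\max(1,1-c/t)$ | $0$ | $\lambda$ | $c\lambda$ | no | no |
| Damped WYL | $1/\max(1,1-c)$ | $\lambda$ | $\min(1,1-c)$ | $-B$ | yes | yes |

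**Corollary 7.** *Among the formulas of Section 2, the following hold with (A) or (W).*

*(a) No formula with $z_k=\lambda(t_k,c_k)(g_k-g_{k-1})$ is globally convergent, even if $|\beta_k|\le\beta_k^{FR}$.*

*(b) A formula with $z_k=\lambda(t_k,c_k)(g_k-t_kg_{k-1})$ is globally convergent if and only if $|\lambda(t,c)|(1-c)\le1$ everywhere.*

*Proof.* In (a), $\Gamma(t,0)=-1/t$, which violates (9) for $t<1$. In (b), $B=-\Gamma=\lambda(1-c)$. □

The last row of Table 1 is therefore the least damping that repairs the algorithm of [11]. It changes the formula only when consecutive gradients form an obtuse angle.

**Corollary 8.** *Let $B$ be locally Lipschitz with $B(t,0)=1$, and consider the two-term method (2) with $\beta_k=B(t_k,c_k)\beta_k^{FR}$. If (10) and (11) both fail, it is not globally convergent with (S), for any $\varsigma_2\in[0,1)$. For $\varsigma_2=0$, it is globally convergent if and only if (10) or (11) holds.*

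*Proof.* Take $\lambda=B$ and $\tau=0$. Recurrences (2) and (3) agree whenever $g_k^Td_{k-1}=0$. This holds throughout the examples of Section 4.3, and in every run with $\varsigma_2=0$. □

### 5.2. An Explicit Planar Example

For the WYL formula, two variables suffice. The range of $\varsigma_1$ below includes the value used in the experiments of [11].

**Theorem 9.** *Let $\lambda=\tau=1$, $\rho=1/2$, and $0<\varsigma_1\le0.1$. There are a coercive $C^\infty$ function on $\mathbb R^2$ with a globally Lipschitz gradient and a starting point for which Algorithm 1 with (A) has $\|g_k\|\in\{1,5\}$ for all $k\ge1$. All its steps also satisfy (W).*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. For $j\ge0$, put $Q_j=160\cdot2^j+1/5$ and define

$$\begin{aligned}
g_{2j+1}&=i^j,& d_{2j+1}&=i^j(-1+iQ_j),&\alpha_{2j+1}&=2^{-j},\\
g_{2j+2}&=-5i^j,& d_{2j+2}&=i^j(5+50iQ_j),&\alpha_{2j+2}&=2^{-j-4},
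\end{aligned}$$

and

$$\begin{aligned}
x_{2j+1}&=i^j\Big[330-330i+2^{-j}\Big(\tfrac{22}{25}-\tfrac{77}{200}i\Big)\Big],\\
x_{2j+2}&=i^j\Big[330-170i+2^{-j}\Big(-\tfrac{3}{25}-\tfrac{37}{200}i\Big)\Big].
\end{aligned}$$

Substitution gives $x_{k+1}=x_k+\alpha_kd_k$. The triple $(z_k,\beta_k,\theta_k)$ equals $(-10i^j,50,5)$ for $k=2j+2$, and $((1+i)i^j,1/25,2Q_j)$ for $k=2j+3$. Since $Q_{j+1}=2Q_j-1/5$, recurrence (3) holds. Also $g_{k+1}^Td_k>0$ for $k\ge1$.

The iterates lie within distance one of the eight nodes $i^j(330-330i)$ and $i^j(330-170i)$. On the disk of radius three about each node, let $F$ be the affine function that vanishes at the node and has the corresponding gradient. Then

$$F(x_{2j+1})=\tfrac{22}{25}2^{-j},\qquad F(x_{2j+2})=\tfrac{15}{25}2^{-j}.$$

The ratios $(F(x_k)-F(x_{k+1}))/(\alpha_k\|g_k\|^2)$ alternate between $7/25$ and $64/625$. Both exceed $0.1$, so (13) holds.

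Every trial step is at most one. Hence a trial point preceding $\alpha_{2j+1}$ lies within distance $2$ of $i^j(330-330i+160\cdot2^\nu i)$ for some $\nu\ge1$. A trial point preceding $\alpha_{2j+2}$ lies within distance $12$ of $i^j(330-170i+500\cdot2^\nu i)$ for some $\nu\ge1$. These reference points are at distance at least $20$ from every node.

Apply Lemma 5 with $\alpha_0=1$, $x_0=x_1-i/Q_0$, and $Z$ the complement of the eight open disks. All the earlier trial points lie in $Z$ and are rejected, so (A) generates the stated orbit. □

This example satisfies the hypotheses of Theorem 2 of [11] and contradicts its conclusion. The proof there uses $\sum\alpha_k^2\|d_k\|^2<\infty$, its equation (17). That bound follows from the modified Armijo search of [7], but not from (6). In the example, the step lengths tend alternately to $160$ and $500$.

## 6. Conclusions

For the formulas of Section 2, global convergence under Assumption i is decided by inequalities in two scalar variables, and the answer does not depend on the line search constants. Nonnegativity of $\beta_k$, together with $B(1,1)<1$, protects a three-term algorithm under the strong Wolfe search. Under the standard Armijo and Wolfe searches, only the FR bound on both multipliers does so.

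Several questions lie outside these results.

(i) The general counterexample for (I) uses five variables and is only shown to have a Lipschitz gradient. We have not determined the least dimension or the greatest smoothness for every formula.

(ii) The Wolfe counterexamples show that the acceptance conditions permit failure. A rule that selects a particular acceptable step, such as the first local minimizer, may have a different criterion.

(iii) Coefficients that also depend on $d_{k-1}$ or on the step length, as in the Hestenes–Stiefel and Dai–Yuan formulas, are not classified here.

(iv) The counterexamples are nonconvex and unrestarted. They do not bear on the results of [11] for uniformly convex functions or for the restarted algorithm.
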